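# Probing depth beyond ellipsoids: estimating densities with convex polynomial contours in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider densities on $\mathbb R^p$ of the form $f=g\circ P$, where $P$ is an unknown convex polynomial of fixed degree and $g$ is an unknown nonincreasing function. Degree two gives the unimodal ellipsoidal densities, and higher degrees approximate every density with convex level sets. Under bounds on the height, scale and moments of $f$, we compute in polynomial time a sample depth of which $f$ is nearly a monotone function. The $L_1$ error is polynomial in $p$ and in these bounds, and its exponent in $n$ tends to $-1/2$ as the dimension and the number of moments grow. No symmetry, smoothness of $g$ or identifiability of $P$ is required. If $f$ is also log-concave, we obtain a polynomial-time estimator whose $L_1$ error is, with probability at least $4/5$, at most an absolute constant times the *univariate* rate $n^{-2/5}$, once $n$ exceeds a power of $p$ depending only on the degree.

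Key words: Multivariate density estimation, data depth, log-concavity, polynomial time, rate of convergence.

AMS subject classification: 62G07, 62H12, 68Q32.

## 1 Introduction

Suppose that $X_1,X_2,\dots$ are independent copies of a vector $X$ with unknown density $f$ on $\mathbb R^p$. If the contours of $f$ were known, only its value on each contour would remain to be estimated, and this is a univariate problem. Fraiman, Liu and Meloche (1997) turned this observation into a method. They assume that $f=g\circ D$ for a depth $D$, estimate $D$ at the rate $1/\sqrt n$, and smooth the estimated depths of the observations.

The method needs a depth that can be estimated accurately and for which the class $\{f=g\circ D\}$ is large. In high dimension the depth must also be computable. The Mahalanobis depth is easy to estimate and compute, but it reaches only ellipsoidal densities. For the other depths on their list, Fraiman, Liu and Meloche exhibit no larger class. In this paper we start from a large class and construct a depth for it. The class consists of the densities
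$$f=g\circ P,\qquad P\text{ a convex polynomial of degree at most }k,\quad g\text{ nonincreasing},\tag{1}$$
with $P$ and $g$ both unknown.

**Example 1** *For $k=2$, (1) is the class of unimodal ellipsoidal densities.*

**Example 2** *Let $P(x)=|x|^2+\sum_j(\theta_j\cdot x-b_j)^4$, with any number of unknown $\theta_j$ and $b_j$. The contours are in general skewed, and their shape changes with the level. The choices $g(t)\propto e^{-t}$, $g(t)\propto(1+t)^{-p}$ and $g(t)\propto\mathbf 1\{t\le t_0\}$ give an exponential family, a density with power tails, and the uniform density on a convex body.*

As $k$ grows, the classes (1) approximate every density with convex upper level sets (Proposition 1). For each fixed $k$, under bounds on the height, scale and moments of $f$, we reduce the estimation of $f$ to a univariate problem in polynomial time. The cost of the reduction has nearly parametric order when the dimension and the number of moments are large (Theorems 1 and 2). For the log-concave members of (1) no further assumption is needed, and we reach the optimal $L_1$ rate $n^{-2/5}$ with a constant independent of $p$ and $k$, once $n\ge p^{C(k)}$ (Theorem 3).

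The ellipsoidal case goes back to Stute and Werner (1991). For unrestricted log-concave densities, the exponent of the minimax rate tends to zero with $1/p$ (Kim and Samworth, 2016). The closest work is that of Xu and Samworth (2021), on log-concave densities whose contours are all dilates of one convex body. They obtain the univariate rate when the body is known, and exponents independent of $p$ when it is known up to a positive definite transformation. For an arbitrary unknown body their exponent is again of order $1/p$. General selection methods for composite functions, such as those of Baraud and Birgé (2014), can give univariate rates when the inner function is parametric. They search nets whose size is exponential in the number of parameters, here about $p^k$.

Efficient methods exist for particular known $g$. Pabbaraju et al. (2023) analyse score matching for $e^{-P}$ with bounded coefficients. Lasserre and Putinar (2015) use Stokes' formula to recover a set $\{P\le1\}$ from its exact moments. To our knowledge, no polynomial-time estimator with a univariate rate was available for (1) beyond $k=2$.

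Our starting point is an identity in which $g$ does not appear. Define the brackets
$$\{R,\varphi\}_{il}=\partial_iR\,\partial_l\varphi-\partial_lR\,\partial_i\varphi,\qquad 1\le i,l\le p.$$
The vector field $\{P,\cdot\}_{il}$ preserves both volume and $P$, so it preserves $f$. Subject to integrability, it follows that
$$\mathrm E\,\{P,\varphi\}_{il}(X)=0\quad\text{for every smooth }\varphi.\tag{2}$$
Identities of this kind are familiar as hypervirial relations in statistical mechanics and as Stein identities in statistics. They are *linear* equations for $P$. When $k=2$, test functions of degree at most two give back the Mahalanobis distance. For larger $k$ there is a new difficulty.

**Example 3** *Let $k=4$. If $f$ is standard normal, both $|x|^2$ and $|x|^4$ satisfy (2). If $f$ is uniform on the unit ball, so does $(|x|^2-1)R(x)$ for every quadratic $R$.*

Thus (2) need not determine $P$, and a solution need not order the points as $f$ does. A bound that is uniform over (1) cannot rest on a spectral gap. We therefore keep a whole ellipsoid of candidate polynomials. Iterated brackets of the candidates, evaluated at a single point, turn out to measure how much the candidates vary over the entire unknown contour through that point. Dividing the test functions by this quantity makes the signal in (2) linear in the remaining error, while the noise stays bounded. The depth is then built from all the surviving candidates together.

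The polynomial inequalities that we use are of the type studied by Fefferman and Narasimhan (1994), and the finiteness argument in Lemma 2 goes back to Bautin (see Françoise and Yomdin, 1997). Shrinking an ellipsoid by violated constraints is a standard device in optimization and learning. We quote two algorithms, those of Applegate and Kannan (1991) and of Diakonikolas, Kane and Stewart (2016).

## 2 Main Results

Let $p\ge2$, and let $m_p$ denote Lebesgue measure. In running times, arithmetic operations and elementary functions of real numbers have unit cost. The estimators are constructed in Section 3, and the proofs are in the Appendix. We use two assumptions.

**H0:** $f$ has the form (1), with $k$ known.

**H1:** For known numbers $B\ge1$ and $a\in[1,p]$, we have $f\le B^p$ and $\mathrm E|X|^a\le B^a$, and every slab of width $1/B$ has probability at most $1/2$.

Put
$$M=B\,p\,n^{1/a},\qquad \delta_n=M^C/\sqrt n=(Bp)^C\,n^{-1/2+C/a}.$$

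**Theorem 1** *There is a constant $C$, depending only on $k$, with the following property. Under H0 and H1, one can construct from $X_1,\dots,X_n$ a function $\hat D_n:\mathbb R^p\to[0,1]$ such that, with probability at least $1-1/n$,*
$$\inf_{\tilde g\ \mathrm{nondecreasing}}\|f-\tilde g\circ\hat D_n\|_1\le\delta_n.$$
*The construction, and each evaluation of $\hat D_n$, take at most $(np)^C$ operations.*

We call $\hat D_n$ a depth because it orders the space from the center outward. We do not claim exact affine invariance for it.

A statistician who knew $P$ could observe
$$Z=m_p\{x:P(x)\le P(X)\}.$$
The density $q$ of $Z$ is the decreasing rearrangement of $f$, and estimating $f$ would amount to estimating $q$. The next result says that this univariate problem can be imitated without knowing $P$.

**Theorem 2** *Assume H0 and H1, and let $C=C(k)$ be large enough. A randomized algorithm constructs from $X_1,\dots,X_n$, in at most $(np)^C$ operations, disjoint sets $E_j\subset\mathbb R^p$, disjoint intervals $I_j$, and a randomized map $X\mapsto\hat Z$. The map and membership in the $E_j$ can be evaluated in the same time. With probability at least $1-2/n$:*

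*(i) for a new observation $X$, the density $q'$ of $\hat Z$ satisfies $\|q'-q\|_1\le\delta_n$;*

*(ii) for every probability density $\hat q$ on $\mathbb R$, the function*
$$\hat f=\sum_j\mathbf 1_{E_j}\,\frac1{m_1(I_j)}\int_{I_j}\hat q\tag{3}$$
*satisfies $\|\hat f-f\|_1\le\|\hat q-q\|_1+\delta_n$.*

For instance, let $\hat q$ be a kernel estimator with a nonnegative kernel and a nonrandom bandwidth, computed from $n$ new values of $\hat Z$. Then (3) is a version of the estimator of Fraiman, Liu and Meloche. Each $\hat Z$ can be coupled to equal a copy of $Z$ with probability at least $1-\delta_n/2$. Hence, on the event of Theorem 2, the conditional $L_1$ risk exceeds that of the same kernel estimator based on $Z$ by at most $2\delta_n$. The function (3) need not integrate exactly to one. Normalizing it at most doubles its error.

**Theorem 3** *There are an absolute constant $c_0$ and, for each $k$, a constant $C(k)$ with the following property. Let $n\ge p^{C(k)}$. A randomized algorithm, given $n$ observations from any log-concave density $f$ satisfying H0, returns a nonnegative function $\hat f$ such that*
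$$\Pr\{\|\hat f-f\|_1\le c_0\,n^{-2/5}\}\ge4/5.$$
*The algorithm, and each evaluation of $\hat f$, take at most $n^{C(k)}$ operations.*

The rate is optimal for every $p$, even if $P=|x|^2$ is known. To see this, perturb the density of $|X|$, for a standard normal $X$, on $[\sqrt p,\sqrt p+1]$. Use about $1/h$ disjoint smooth bumps of integral zero, width $h$, height $\epsilon h^2$ and arbitrary signs. For a small absolute $\epsilon$, the resulting spherical densities are log-concave. Fano's lemma with $h=n^{-1/5}$ gives the usual lower bound of order $h^2$.

**Proposition 1** *Every density on $\mathbb R^p$ with convex upper level sets is an $L_1$ limit of densities of the form (1), with $k\to\infty$.*

## 3 Construction

The constants $C_0,\dots,C_4$ below depend only on $k$, and are chosen in that order in the Appendix. If $\delta_n\ge2$, or if a step cannot be completed in its allotted time, we return the zero function.

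**Step 1: the candidates.** Let $\mathcal P$ be the space of polynomials of degree at most $k$ without constant term, and let $N$ be its dimension. Given a basis $\Phi=(R_1,\dots,R_N)$, let $\mathcal W_0$ be the list of the $R_\alpha$. Let $\mathcal W_{j+1}$ be the list of all $\{R_\alpha,U\}_{il}$ with $U\in\mathcal W_j$. With the integer $J=J(k,k)$ of Lemma 2, define
$$A(x)=\Big(n^{-2}+\sum_{j=1}^J\sum_{U\in\mathcal W_j}U(x)^2\Big)^{1/2},\qquad\varphi_{\alpha\beta il}=\frac{\{R_\alpha,R_\beta\}_{il}}{A},$$
and the linear forms
$$L_{\alpha\beta il}(R)=\mathrm E\,\{R,\varphi_{\alpha\beta il}\}_{il}(X),\qquad R\in\mathcal P.$$

Split the sample into $s^*=\lceil M^{C_1}\rceil$ batches of size $\lfloor n/s^*\rfloor$, and put $\varepsilon=M^{C_2}/\sqrt n$. Let $Q_0(R)$ be $M^{-2C_0}$ times the sum of the squared coefficients of $R$.

In round $s=0,1,\dots$, take $\Phi$ orthonormal for the quadratic form $Q_s$. Estimate each form $L$ by its average $\hat L$ over a new batch. If $|\hat L(R_\gamma)|\le\varepsilon$ for all the forms and all $\gamma$, stop. Otherwise choose an offending form and put
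$$Q_{s+1}=Q_s+(\hat L/\varepsilon)^2.$$

**Step 2: the depth.** Use the final $\Phi$ and $A$, and put $\tau_j=M^{C_3}A(X_j)$. Retain the observations with $\tau_j\le M^{-C_4}$, and relabel the sample so that these are $X_1,\dots,X_r$, with $\tau_1\le\dots\le\tau_r$. For $j\le r$, let
$$S_j=\bigcup\big\{[X_j,z]:\ |\Phi(z)-\Phi(X_j)|\le\tau_j\big\},$$
where $[X_j,z]$ is a segment. A point $x\ne X_j$ belongs to $S_j$ exactly when
$$|\Phi(X_j+\lambda(x-X_j))-\Phi(X_j)|^2\le\tau_j^2\quad\text{for some }\lambda\ge1.$$
This concerns a univariate polynomial of degree at most $2k$ and is decided by Sturm's method.

Let $G_j$ be the set of $x$ for which the word $(\mathbf 1_{S_1}(x),\dots,\mathbf 1_{S_j}(x))$ is lexicographically at least the corresponding word for $X_j$. Each $G_j$ is the preimage of an upper set for the lexicographic order on $\{0,1\}^r$. The $G_j$ therefore form a chain under inclusion, in a known order. Define
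$$\hat D_n=\frac1n\sum_{j=1}^r\mathbf 1_{G_j}.$$

**Step 3: the volumes.** Compute each $m_p(G_j)$ with relative error at most $n^{-3}$, as in Lemma 6. Go up the chain, keeping the first set and then each set whose computed volume is at least $1+1/n$ times that of the last one kept. Call the kept sets $G'_1\subset\dots\subset G'_{r'}$ and their computed volumes $v_1<\dots<v_{r'}$. With $G_0'=\emptyset$ and $v_0=0$, put
$$E_j=G'_j\setminus G'_{j-1},\qquad I_j=(v_{j-1},v_j].$$
If $X\in E_j$, draw $\hat Z$ uniformly from $I_j$. If $X\notin G'_{r'}$, draw it uniformly from $(v_{r'},v_{r'}+1]$.

## 4 Conclusion

Ellipsoidal symmetry is not needed for probing depth to be accurate and computable in high dimension. It is enough that the contours be those of a convex polynomial of bounded degree, with $g$ monotone and with either log-concavity or H1 for large $a$ and polynomially bounded $B$.

Our exponents $C(k)$ are large, and we make no claim of practical efficiency. The convexity of $P$ is used both to control whole contours from a single point and to compute volumes. The multimodal case raised by Fraiman, Liu and Meloche is therefore not covered.

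## Appendix: Proofs of Theorems 1–3 and Proposition 1

We write $u\lesssim v$ if $u\le M^{C'}v$ for some $C'$ depending only on $k$, and $u\asymp v$ if also $v\lesssim u$. Since $M\ge2$, constants depending on $k$ are $\lesssim1$. So are $p$, $B$, $N$ and $\log n$. Theorems 1 and 2 are trivial when $\delta_n\ge2$. In proving them we may therefore assume that $p\ge a\ge C$ and $n\ge M^C$, with $C$ as large as we need. Lemma 1 does not use this reduction and holds for all $n\ge2$.

Since $f$ is a density, some sublevel set of $P$ has nonempty interior and finite volume. Being convex, it is compact. We may thus assume that $\min P=P(x_0)=0$. Write
$$K_t=\{P\le t\},\qquad\Gamma_t=\{P=t\},\qquad V(t)=m_p(K_t).$$
After changing $f$ on a null set, $g(t)=\nu[t,\infty)$ for a measure $\nu$ on $(0,\infty)$. Then
$$f=\int\mathbf 1_{K_t}\,d\nu(t),$$
and $d\pi=V\,d\nu$ is a probability measure. We can generate $X$ by drawing $T$ from $\pi$ and then $X$ uniformly from $K_T$.

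On the segment $[x_0,x]$, the polynomial $P$ takes values in $[0,P(x)]$. Convexity and Markov's inequality for polynomials give
$$P(x)\le(x-x_0)\cdot\nabla P(x)\le k^2P(x).\tag{4}$$
Integrating along rays from $x_0$, we get
$$(t/s)^{p/k^2}\le V(t)/V(s)\le(t/s)^p,\qquad0<s\le t.\tag{5}$$
We scale $P$ so that $V(1)=n^{-4}B^{-p}$.

**Lemma 1** There is $t^*\ge1$ with $t^*\lesssim1$ such that
$$\Pr\{1\le P(X)\le T\le t^*\}\ge1-2n^{-4}.$$
Moreover $|x|\lesssim1$ on $K_{2t^*}$, and the coefficients of $P$ are $\lesssim1$ in absolute value.

**Proof:** First, $\Pr\{P(X)<1\}\le B^pV(1)=n^{-4}$.

Let $z$ be a point of $K_t$ of largest norm $r_t$. The map $y\mapsto z/p+(1-1/p)y$ sends $K_t$ into itself and has Jacobian at least $1/4$. It sends $\{|y|<r_t/(2p)\}$ into its complement. Hence at least one fifth of $K_t$ lies in $\{|y|\ge r_t/(2p)\}$. With $r^*=10pBn^{4/a}$, it follows that
$$\Pr\{r_T>r^*\}\le5(2pB/r^*)^a\le n^{-4}.$$
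Let $t^*$ be the largest $t$ with $r_t\le r^*$. The probability bound follows, and it forces $t^*\ge1$. Since $V(t^*)\le(2r^*)^p$ and $V(1)\ge M^{-4p}$, (5) gives $t^*\lesssim1$. Also $K_{2t^*}\subset x_0+2(K_{t^*}-x_0)$.

The set $K_{t^*}$ has probability above $1/2$, so all its widths exceed $1/B$. By John's theorem it contains a ball of radius $1/(2pB)$, on which $0\le P\le t^*$. Each Taylor coefficient of $P$ at the center of this ball involves at most $k$ variables, and so is $\lesssim1$. The center has norm $\lesssim1$, which gives the last assertion. □

In particular, $K_1$ contains a ball about $x_0$ of radius $\gtrsim1$. For $1\le t\le t^*$, the radial function $\rho_t(\theta)$ of $K_t$ about $x_0$ is $\asymp1$. By (4), both $|\nabla P|$ and the radial derivative of $P$ are $\asymp1$ on $\Gamma_t$. Hence $\rho_t(\theta)$ is Lipschitz in $(t,\theta)$, with constant $\lesssim1$.

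**Lemma 2** For all $k$ and $d$ there are an integer $J=J(k,d)\ge1$ and a constant $C'$ with the following property. Let $F$ be a convex polynomial on $\mathbb R^2$ of degree at most $k$, with $\min F=0$ and $\Omega=\{F\le1\}$ bounded. Let $\zeta$ solve
$$\zeta'=m_2(\Omega)\,(-\partial_2F,\partial_1F)(\zeta),\qquad F(\zeta(0))=1.$$
Then $\zeta$ traverses $\partial\Omega$ with period at most $C'$. If $U$ is a polynomial of degree at most $d$ and $u=U\circ\zeta$, then for all $s$ and all $0<\ell\le1$,
$$\|u\|_\infty+\|u'\|_\infty\le C'\min\Big\{\sum_{j=0}^J|u^{(j)}(s)|,\ \ \ell^{-J-1}\int_s^{s+\ell}|u|\Big\}.$$

**Proof:** In this proof, constants depend only on $k$ and $d$. The statement is invariant under orientation-preserving affine maps. We may therefore assume that $\Omega$ lies between the discs of radii 1 and 2 about the origin. The coefficients of $F$ are then bounded, and convexity gives $|\nabla F|\ge1/4$ on $\partial\Omega$. This bounds the period.

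Let $\mathcal R$ be the ring of real polynomials in $x_1,x_2$ and the coefficients of $F$. Let $Y=\partial_1F\,\partial_2-\partial_2F\,\partial_1$, and let $e$ be the vector of monomials in $x_1,x_2$ of degree at most $d$. By Hilbert's basis theorem, the increasing sequence of $\mathcal R$-modules generated by $e,Ye,\dots,Y^je$ stabilizes. Thus, for some $J\ge1$,
$$Y^{J+1}e=\sum_{j=0}^Jh_j\,Y^je,\qquad h_j\in\mathcal R.$$
It follows that $u$ solves a monic linear differential equation of order $J+1$ with bounded coefficients. Put $\sigma=\sum_{j\le J}|u^{(j)}(s)|$. Gronwall's inequality over one period bounds $u,u',\dots,u^{(J+1)}$ everywhere by a constant times $\sigma$. This is the first bound.

Taylor's formula, and the equivalence of norms on polynomials of degree at most $J$, now give
$$\int_s^{s+\ell}|u|\ge c'\ell^{J+1}\sigma-c''\ell^{J+2}\sigma$$
with constants $c',c''>0$. This proves the second bound for $\ell\le c'/(2c'')$. It follows for the other $\ell\le1$ by shortening the interval. □

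For $1\le t\le t^*$, let $\|U\|_t$ and $\operatorname{osc}_tU$ be the maximum of $|U|$ and the oscillation of $U$ on $\Gamma_t$. Let $\nabla_\Gamma U$ be the component of $\nabla U$ tangent to $\Gamma_t$. For $t>0$, let $\mu_t$ be the law of the radial projection onto $\Gamma_t$, from $x_0$, of a uniform point of $K_t$.

**Lemma 3** Let $1\le t\le t^*$, and let $U$ be a polynomial whose degree is bounded in terms of $k$. Then
$$\operatorname{osc}_tU\lesssim\|\nabla_\Gamma U\|_t\lesssim\|U\|_t\lesssim\int|U|\,d\mu_t.\tag{6}$$
If $\deg U\le k$, then for *every* $x\in\Gamma_t$,
$$\operatorname{osc}_tU\lesssim\max\big|\{P,\dots\{P,U\}_{i_1l_1}\dots\}_{i_jl_j}(x)\big|,\tag{7}$$
where the maximum is over $1\le j\le J(k,k)$ and all choices of indices.

**Proof:** Take a two-dimensional plane through $x_0$ with orthonormal directions $v,w$, and apply Lemma 2 to the restriction of $P/t$. The area of $\Omega$, the speed of $\zeta$ and its angular speed about $x_0$ are all $\asymp1$. Differentiation along $\zeta$ is the operator
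$$\frac{m_2(\Omega)}t\sum_{i,l}v_iw_l\{P,\cdot\}_{il}.$$
Any two points of $\Gamma_t$ lie on such a curve. Integration along it gives the first inequality of (6). Lemma 2, applied to $U-U(x)$ at the point $x$, gives (7). Every tangent direction of $\Gamma_t$ is tangent to such a curve, and Lemma 2 with $\ell=1$ gives $\|u'\|_\infty\lesssim\|u\|_\infty$. This is the second inequality of (6).

For the third, let $x^*$ maximize $|U|$ on $\Gamma_t$, and let $v$ be the direction of $x^*-x_0$. Write a direction as $v\cos\vartheta+w\sin\vartheta$, with $w\perp v$ a unit vector and $0<\vartheta<\pi$. Under $\mu_t$, the conditional density of $\vartheta$ given $w$ is proportional to
$$\omega(\vartheta)=\rho_t^p\,\sin^{p-2}\vartheta.$$
At a maximizer of $\omega$, comparison with $\vartheta=\pi/2$ gives
$$\sin\vartheta\ge(\min\rho_t/\max\rho_t)^{p/(p-2)}\gtrsim1.$$
So $\log\omega$ has Lipschitz constant $\lesssim1$ on an interval of length $\gtrsim1$ around the maximizer. Consequently $\omega\ge\frac12\max\omega$ on an interval of length $\gtrsim1$, and there the conditional density is at least $1/(2\pi)$. This interval is an arc of a plane curve that passes through $x^*$. By Lemma 2, the conditional mean of $|U|$ is $\gtrsim|U(x^*)|$. It remains to average over $w$. □

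For a basis $\Phi$ of $\mathcal P$, define
$$\Delta(t)=n^{-1}+\max_{x,y\in\Gamma_t}|\Phi(x)-\Phi(y)|.$$

**Lemma 4** Suppose that the coefficients of $\Phi$ are $\lesssim1$, and that $P=P(0)+c\cdot\Phi$ with $|c|\lesssim1$. Then $\Delta$ has Lipschitz constant $\lesssim1$ on $[1,t^*]$. For $t$ in this interval and $x\in\Gamma_t$,
$$A(x)\asymp\Delta(t),\qquad|\{R_\gamma,\varphi_{\alpha\beta il}\}_{il}(x)|\lesssim1.$$

**Proof:** The Lipschitz property follows from that of $\rho_t$. Apply (7) to each $R_\beta$ and expand every occurrence of $P$ in the basis $\Phi$. This gives $\Delta(t)\lesssim A(x)$.

For the converse we show by induction that
$$\|U\|_t\lesssim\Delta(t)\qquad\text{for }U\in\mathcal W_1,\dots,\mathcal W_{J+1}.\tag{8}$$
The normal components of two gradients are parallel, so
$$|\{R_\alpha,U\}_{il}|\le|\nabla_\Gamma R_\alpha|\,|\nabla U|+|\nabla R_\alpha|\,|\nabla_\Gamma U|.$$
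The full gradients here are $\lesssim1$. By (6), applied to $R_\alpha-R_\alpha(x)$, we have $\|\nabla_\Gamma R_\alpha\|_t\lesssim\Delta(t)$. This proves (8) for $\mathcal W_1$. If (8) holds for $U$, then (6) gives $\|\nabla_\Gamma U\|_t\lesssim\Delta(t)$, and the induction continues. Hence $A(x)\lesssim\Delta(t)$.

Finally, for $U\in\mathcal W_1$,
$$\{R_\gamma,U/A\}_{il}=\frac{\{R_\gamma,U\}_{il}}A-\frac U{A^3}\sum_{j=1}^J\sum_{U'\in\mathcal W_j}U'\,\{R_\gamma,U'\}_{il}.$$
This is $\lesssim1$ in absolute value, by (8) and $A\gtrsim\Delta(t)$. □

**Lemma 5** For suitable $C_0,C_1,C_2$, the following holds with probability at least $1-2n^{-2}$. All observations lie in $\{1\le P\le t^*\}$, Step 1 stops before the batches are exhausted, the final basis satisfies the hypotheses of Lemma 4, and
$$\int_{[1,t^*]}\Delta\,d\pi\lesssim n^{-1/2}.\tag{9}$$

**Proof:** Put $P_0=P-P(0)$ and choose $C_0$ so that $Q_0(P_0)\le1$. Since $Q_s\ge Q_0$, the coefficients of every basis used are at most $M^{C_0}$ in absolute value. Since $A\ge1/n$, every test function $\varphi$ satisfies the crude bound
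$$|\{R,\varphi\}_{il}(x)|\lesssim n\,(1+|x|)^{C'}\,Q_0(R)^{1/2},\qquad x\in\mathbb R^p,\ R\in\mathcal P.\tag{10}$$
Let $\mathcal E$ be the event that all observations lie in $\{1\le P\le t^*\}$. It has probability at least $1-2n^{-3}$.

*The number of rounds.* An update multiplies the determinant of the quadratic form by $1+\sum_\gamma\hat L(R_\gamma)^2/\varepsilon^2>2$. On $\mathcal E$, (10) and $\varepsilon\ge n^{-1/2}$ give $(\hat L/\varepsilon)^2\le n^3M^{C'}Q_0$, where $C'$ does not depend on $C_1$ or $C_2$. After $s$ updates, therefore,
$$2^s\le(1+s\,n^3M^{C'})^N.$$
This forces $s\lesssim1$. Choose $C_1$ so that $s^*$ exceeds this bound.

*The population forms.* If $dS$ denotes surface measure, then
$$d\mu_t=\frac{(x-x_0)\cdot\nabla P}{pV(t)\,|\nabla P|}\,dS.$$
The divergence theorem on each $K_t$ gives
$$\mathrm E\,\{R,\varphi\}_{il}(X)=p\iint\frac{\varphi\,\{R,P\}_{il}}{(x-x_0)\cdot\nabla P}\,d\mu_t\,d\pi(t).\tag{11}$$
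Fubini's theorem applies by (10), because $a$ is large. In particular $L(P_0)=0$ for each of our forms.

*The true polynomial survives.* Suppose that $Q_s(P_0)\le s+1\le s^*$ at the start of round $s$, and condition on the earlier batches. Then $|c|^2=Q_s(P_0)\le s^*$, so Lemma 4 applies. Each $\xi=\{R_\gamma,\varphi_{\alpha\beta il}\}_{il}$ thus satisfies $|\xi|\lesssim1$ on $\{1\le P\le t^*\}$. By (10), Lemma 1 and the Cauchy–Schwarz inequality, the complement of this set contributes $\lesssim1/n$ to $\mathrm E|\xi(X)|$.

Apply Hoeffding's inequality to the functions $\xi\mathbf 1\{1\le P\le t^*\}$, whose number is $\lesssim1$. Outside an event of probability at most $n^{-3}$, we have on $\mathcal E$
$$|\hat L(R_\gamma)-L(R_\gamma)|\lesssim n^{-1/2}\qquad\text{for all }L\text{ and }\gamma.\tag{12}$$
Hence $|\hat L(P_0)|\lesssim n^{-1/2}$, with an exponent of $M$ that does not depend on $C_2$. Choose $C_2$ so that this bound is at most $\varepsilon$. Then $Q_{s+1}(P_0)\le s+2$, and the induction continues. The total probability of failure is at most $(s^*+2)n^{-3}\le2n^{-2}$.

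*The last round.* The stopping rule and (12) give $|L(R_\gamma)|\lesssim n^{-1/2}$ for all $L$ and $\gamma$. Consider the nonnegative polynomial
$$\Psi=\sum_{\beta,i,l}\{P,R_\beta\}_{il}^2=2|\nabla P|^2\sum_\beta|\nabla_\Gamma R_\beta|^2.$$
Since $\sum_\alpha c_\alpha\varphi_{\alpha\beta il}=\{P,R_\beta\}_{il}/A$, formula (11) gives
$$p\iint\frac{\Psi}{A\,(x-x_0)\cdot\nabla P}\,d\mu_t\,d\pi(t)=-\sum_{\alpha,\beta,i,l}c_\alpha L_{\alpha\beta il}(R_\beta)\lesssim n^{-1/2}.$$
For $1\le t\le t^*$, (6) shows that
$$\int\Psi\,d\mu_t\gtrsim\|\Psi\|_t\gtrsim(\Delta(t)-n^{-1})^2.$$
The denominator is $\lesssim\Delta(t)$ on $\Gamma_t$, by Lemma 4 and (4). As $(\Delta-n^{-1})^2/\Delta\ge\Delta-2/n$, we obtain (9). □

**Proof of Theorem 1:** We work on the event of Lemma 5. Put $t_j=P(X_j)$ and $\eta_j=|c|\tau_j$. By Lemma 4 we can choose $C_3$ so that
$$\Delta(t_j)\le\tau_j\lesssim\Delta(t_j).$$
Choose $C_4$ so that every retained index has $\eta_j\le1/(2p)$, and also $\eta_j\le M^{-C'}$ with the constant $C'$ of Lemma 6 below.

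We first show that, for retained $j$,
$$K_{t_j}\subset S_j\subset K_{t_j+\eta_j},\qquad K_{t_j-\eta_j}\subset G_j\subset K_{t_j+\eta_j}.\tag{13}$$
Every point of $K_{t_j}$ lies on a segment $[X_j,z]$ with $z\in\Gamma_{t_j}$, and such a $z$ has $|\Phi(z)-\Phi(X_j)|\le\tau_j$. Conversely, this inequality implies $P(z)\le t_j+\eta_j$, and $P$ is convex. This proves the inclusions for $S_j$.

If $x\notin G_j$, there is $i\le j$ with $X_j\in S_i$ and $x\notin S_i$. Then
$$P(x)>t_i\ge t_j-\eta_i\ge t_j-\eta_j.$$
If $x\in G_j$, then either $x\in S_j$, or there is $i<j$ with $x\in S_i$ and $X_j\notin S_i$. In the latter case $P(x)\le t_i+\eta_i<t_j+\eta_j$. This proves (13).

Next we show that the sample levels are dense enough. Let $t^-$ be the largest of $t_1,\dots,t_n$ that does not exceed $t$, and let $j(t)$ be its index. Put $e(t)=1-V(t^-)/V(t)$, with $e(t)=1$ if there is no such level. Let $t^+(x)$ be the smallest sample level that is at least $P(x)$, with $g(t^+(x))=0$ if there is none. By Fubini's theorem,
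$$\int e\,d\pi=\int\big(g(P(x))-g(t^+(x))\big)\,dx.\tag{14}$$

With probability at least $1-3n^{-3}$, each of the $n+1$ shells cut out by the sample levels has probability at most $4n^{-1}\log n$, and $g(t_j)\ge n^{-4}/V(t^*)$ for all $j$. Between consecutive levels $t'<t''$, the integrand on the right of (14) is at most $f(x)\log(g(t')/g(t''))$. In the two extreme shells it is at most $f(x)$. The logarithms telescope, so
$$\int e\,d\pi\le\frac{4\log n}n\Big(2+\log\big(B^pn^4V(t^*)\big)\Big)\lesssim n^{-1}.\tag{15}$$

Let $t\le t^*$ be such that $j(t)$ exists. By (5), $t-t^-\lesssim e(t)$. Since $\Delta$ is Lipschitz,
$$\tau_{j(t)}\lesssim\Delta(t)+e(t).$$
Let $\mathcal T$ be the set of these $t$ for which $j(t)$ is retained. Lemma 1, (9), (15) and Markov's inequality give $\pi(\mathcal T^c)\lesssim n^{-1/2}$. For $t\in\mathcal T$, (5) and (13) give
$$\frac{m_p(G_{j(t)}\,\triangle\,K_t)}{V(t)}\le e(t)+3p\,\eta_{j(t)}\lesssim\Delta(t)+e(t).$$
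Therefore
$$\tilde f=\int_{\mathcal T}\mathbf 1_{G_{j(t)}}\,d\nu(t)\qquad\text{satisfies}\qquad\|\tilde f-f\|_1\lesssim n^{-1/2}.\tag{16}$$
The function $\tilde f$ is a nonnegative combination of the indicators of the chain $(G_j)$. It is thus a nondecreasing function of $\hat D_n$.

There are $\lesssim1$ rounds, and each handles $\lesssim1$ polynomials of bounded degree. Step 2 needs at most $n^2$ membership tests, and an evaluation of $\hat D_n$ needs at most $n$ more. The running time is therefore polynomial. □

We use the following result of Applegate and Kannan (1991). Let $u$ be a function on a cube of side $\ell$ in $\mathbb R^p$ that can be evaluated at any point, has Lipschitz constant $\Lambda$, and is uniformly within 1 of a convex function. In time polynomial in $p$, $\ell\Lambda$ and $1/\epsilon$, one can sample within total variation $\epsilon$ from the density proportional to $e^{-u}$. In the same time one can compute $\int e^{-u}$ with relative error $\epsilon$, with probability at least $1-\epsilon$.

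**Lemma 6** There is $C'=C'(k)$ such that the following holds with $\eta=M^{-C'}$. Let $1\le t\le t^*$, and let $G$ be a measurable set with $K_{t-\eta}\subset G\subset K_{t+\eta}$. Given a point $y\in\Gamma_t$ and a membership test for $G$, one can compute $m_p(G)$ with relative error at most $n^{-3}$, with probability at least $1-n^{-2}$, in time polynomial in $n$ and $M$.

**Proof:** We have $|\nabla P(y)|\gtrsim1$, and the Hessian of $P$ is $\lesssim1$ near $y$. So there are fixed negative powers $h$ and $\kappa$ of $M$ such that $P\le t-\kappa$ at one of the $2p$ points obtained by moving $y$ a distance $h$ along a coordinate axis. Take $\eta\le\kappa$, and let $z$ be the average of those of the $2p$ points that lie in $G$. By convexity,
$$P(z)\le t+\eta-\kappa/(2p).$$
Hence $K=K_{t+\eta}$ contains a ball about $z$ of radius $\gtrsim1$. With $\theta=4p\eta/\kappa$, convexity also gives
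$$z+(1-\theta)(K-z)\subset G\subset K.$$

Let $\psi$ be the gauge of $K$ about $z$. Bisection along rays, using the membership test, evaluates $\psi$ with relative error $O(\theta)$. The function $u=2p(\psi-1)_+$ is convex, with Lipschitz constant $\lesssim1$. If $C'$ is large, we can evaluate it to within $1/2$ throughout a known cube of side $\lesssim1$ that contains $K$, and moreover $m_p(G)\ge m_p(K)/2$.

Interpolate these approximate values linearly on the standard triangulation of a grid whose mesh is a suitable negative power of $M$. This gives a function $\tilde u$ with $|\tilde u-u|\le1$ and Lipschitz constant $\lesssim1$. Each of its values requires only $p+1$ grid values. Now
$$\int e^{-u}\le m_p(K)\int_0^\infty\Big(1+\frac s{2p}\Big)^pe^{-s}\,ds\le2m_p(K).$$
If $Y$ has density proportional to $e^{-\tilde u}$ on the cube, then
$$m_p(G)=\mathrm E\big[\mathbf 1_G(Y)e^{\tilde u(Y)}\big]\int e^{-\tilde u}.$$
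The variable in brackets is at most $e$, and its mean is at least $1/(4e)$. The quoted algorithm and averaging therefore give both factors to the required accuracy. □

**Proof of Theorem 2:** By (13), Lemma 6 applies to each $G_j$ with $y=X_j$. All the computed volumes are thus accurate, except on an additional event of probability at most $1/n$. The rule for keeping sets then gives
$$m_p(E_j)/m_1(I_j)=1+O(n^{-2}).\tag{17}$$
It also ensures that each $G_j$ contains a kept set with all but a fraction $O(1/n)$ of its volume. In (16) we may therefore take $\tilde f=\sum_j\lambda_j\mathbf 1_{G'_j}$ with $\lambda_j\ge0$.

Put $\tilde q=\sum_j\lambda_j\mathbf 1_{(0,v_j]}$. This is within $O(n^{-3})$ of the decreasing rearrangement of $\tilde f$ in $L_1$. Rearrangement is an $L_1$ contraction, so $\|\tilde q-q\|_1\lesssim n^{-1/2}$.

The Markov kernel $X\mapsto\hat Z$ is also an $L_1$ contraction. It sends $f$ to $q'$, and by (17) it sends $\tilde f$ to $(1+O(n^{-2}))\tilde q$. This proves (i).

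The linear map $\hat q\mapsto\hat f$ in (3) has $L_1$ norm at most $1+O(n^{-2})$, and it sends $\tilde q$ to $\tilde f$. Hence
$$\|\hat f-f\|_1\le(1+O(n^{-2}))\|\hat q-\tilde q\|_1+\|\tilde f-f\|_1,$$
which proves (ii). □

**Proof of Theorem 3:** Split the sample into four equal parts. We write $n$ for their common size, which affects only the constants.

*Standardization.* An isotropic log-concave density is bounded by $2^{8p}p^{p/2}$, its one-dimensional marginal densities are bounded by 1, and it satisfies $\Pr\{|X|>r\sqrt p\}\le e^{1-r}$ (Lovász and Vempala, 2007, Section 5). Standardize the data by the mean and covariance of the first part. By Chebyshev's inequality in isotropic coordinates, with probability at least $0.99$ the standardized density has mean of norm at most 2 and covariance between $I/2$ and $2I$. It then satisfies H1 with $a=p$ and with $B$ an absolute constant times $p^2$. Affine changes of variable preserve H0, log-concavity and $L_1$ distances.

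*The case $p\ge20C$.* Here $C$ is the constant of Theorem 2, which we apply to the second part. For $C(k)$ large,
$$\delta_n\le(Bp)^Cn^{-9/20}\le n^{-2/5}.$$
By the Brunn–Minkowski inequality, $s\mapsto m_p\{f\ge e^{-s}\}^{1/p}$ is concave where it is positive. So $r\mapsto q(r^p)$ is log-concave on $(0,\infty)$, and so is the density $pr^{p-1}q(r^p)$ of $Z^{1/p}$.

We now use Theorem 3 of Diakonikolas, Kane and Stewart (2016). Given $n$ observations from a univariate density within $L_1$ distance $\delta$ of a log-concave one, their polynomial-time algorithm returns a piecewise exponential density with error $O(\delta+n^{-2/5})$, with probability at least $9/10$. The implied constant is absolute.

Apply this algorithm to the values $\hat Z^{1/p}$ from the third part. Transform its output by $r\mapsto\operatorname{sign}(r)|r|^p$ to obtain $\hat q$. Theorem 2 shows that (3) has error $O(n^{-2/5})$, with an absolute constant. The total probability of failure is below $1/5$.

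*The case $p<20C$.* Now $p$ and $N$ are bounded in terms of $k$, so exhaustive search takes polynomial time. By Lemma 1, a known cube of volume $n^{O_k(1)}$ contains $K_{2t^*}$. A known grid of $n^{O_k(1)}$ polynomials contains some $P'$ with $|P'-P|\le1/n$ on this cube.

For each $P'$ in the grid, form the chain of subsets $G_j=\{P'\le j/n\}$ of the cube, with $j/n$ running from 1 to the upper bound for $t^*$. For the good $P'$, and for $1\le t\le t^*$,
$$K_{t-2/n}\subset G_{\lfloor nt\rfloor}\subset K_{t+1/n}.$$
By (5) and Lemma 1, $f$ is then within $O_k(1/n)$ of a nonnegative combination of the $\mathbf 1_{G_j}$. Each of these sets occupies at least a fraction $n^{-O_k(1)}$ of the cube, so uniform sampling gives its volume. The proof of Theorem 2 and the univariate algorithm now apply as before.

Run this procedure, with a time limit, for every $P'$, and truncate each output at $B^p$. We obtain $n^{O_k(1)}$ bounded functions $f_i$ on the cube. With probability at least $0.85$, one of them has error $O(n^{-2/5})$ with an absolute constant.

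Finally, we select among them by the minimum distance method (Devroye and Lugosi, 2001). Put $s_{jl}=\operatorname{sign}(f_j-f_l)$, and let $\bar s_{jl}$ be its average over the fourth part. Choose $i$ to minimize
$$\max_{j,l}\Big|\int f_i\,s_{jl}-\bar s_{jl}\Big|,$$
computing the integrals to within $1/n$ by uniform sampling. Since $\|f_i-f_j\|_1=\int(f_i-f_j)s_{ij}$, the triangle inequality and Hoeffding's inequality bound the error of the selected function by
$$3\min_j\|f_j-f\|_1+O_k\big(\sqrt{(\log n)/n}\big),$$
with probability at least $0.99$. The last term is at most $n^{-2/5}$ when $C(k)$ is large. □

**Proof of Proposition 1:** By the layer-cake formula, the density is an $L_1$ limit of finite sums $\sum_j\lambda_j\mathbf 1_{\Pi_j}$, where $\lambda_j>0$ and the $\Pi_j$ are convex polytopes with $\Pi_j\subset\operatorname{int}\Pi_{j+1}$. Fix such a sum. Let $\psi_j$ be the gauge of $\Pi_j$ about a fixed interior point of $\Pi_1$.

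Put $u_1=\psi_1$ and $t_1=1$. Recursively, choose $t_j>\max_{\Pi_j}u_{j-1}$ and put
$$u_j=\max\{u_{j-1},\ t_j+\Lambda_j(\psi_j-1)\},$$
with $\Lambda_j$ so large that the second term is negative on $\Pi_{j-1}$. The last function $u$ is the maximum of finitely many affine functions $\ell_i$, and $\Pi_j=\{u\le t_j\}$ for every $j$.

Add a common constant to the $\ell_i$ and the $t_j$ so that all $\ell_i$ are positive on the largest polytope. For even $k$, the polynomial $P_k=\sum_i\ell_i^k$ is convex. Also $P_k^{1/k}\ge u$ everywhere, and $P_k^{1/k}\to u$ on the largest polytope. Hence
$$\sum_j\lambda_j\mathbf 1\{P_k\le t_j^k\}\longrightarrow\sum_j\lambda_j\mathbf 1_{\Pi_j}\quad\text{in }L_1.$$
After normalization, the functions on the left have the form (1). □

## References

[1] Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. In *Proc. 23rd ACM Symposium on Theory of Computing*, pp. 156-163.

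[2] Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285-314.

[3] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

[4] Diakonikolas, I., Kane, D.M. and Stewart, A. (2016). Efficient robust proper learning of log-concave distributions. arXiv:1606.03077.

[5] Fefferman, C. and Narasimhan, R. (1994). On the polynomial-like behaviour of certain algebraic functions. *Ann. Inst. Fourier* **44**, 1091-1179.

[6] Fraiman, R., Liu, R.Y. and Meloche, J. (1997). Multivariate density estimation by probing depth. In *$L_1$-Statistical Procedures and Related Topics*, IMS Lecture Notes – Monograph Series, Vol. 31, pp. 415-430.

[7] Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* **146**, 185-205.

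[8] Kim, A.K.H. and Samworth, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756-2779.

[9] Lasserre, J.B. and Putinar, M. (2015). Algebraic-exponential data recovery from moments. *Discrete Comput. Geom.* **54**, 993-1012.

[10] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

[11] Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. In *Advances in Neural Information Processing Systems* **36**.

[12] Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics*, Ed. G. Roussas, pp. 173-190. NATO ASI Series.

[13] Xu, M. and Samworth, R.J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49**, 650-672. arXiv:1903.06092.
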